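\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{On the Exact Approximation Relationship between Ratio (RS) and Difference (DS) of Submodular Functions, beyond Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the approximability of a difference $f-g$ of monotone submodular functions (DS) depends on the class of the cost $g$. \citet{perrault21} obtained the factor $1-e^{c_g-1}$ on $f$, where $c_g$ is the curvature of $g$, for DS and for other quasiconvex objectives $\Psi(f,g)$. We show that for every class of costs closed under scaling and direct sums, the approximation threshold of DS is exactly $1-e^{-\rho^*}$, where $\rho^*$ is the threshold for the ratio (RS) of normalized functions. This holds with value oracles, and with explicitly given functions unless $\mathrm{P}=\mathrm{NP}$. The main step is an amplification: any $\alpha$-approximation for DS, with $\alpha\le 1-1/e$, yields a $(\ln\frac1{1-\alpha}-\eps)$-approximation for normalized RS. A block \textsc{Greedy} algorithm matches the resulting bound for all quasiconvex monotone $\Psi$, contains the curvature guarantee as a special case, and extends to any fixed number of functions. For costs given by trees of height $h$, where the curvature guarantee can be zero, the optimal factor is $\alpha_h=1-e^{-\alpha_{h-1}}$ with $\alpha_0=1$.
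\end{abstract}

\section{Introduction}

Many selection problems in machine learning and operations research weigh the benefit of a set against its price, and both quantities often have diminishing returns. Let $[n]\triangleq\{1,\dots,n\}$. For a set function $f$ on $[n]$, we write $f(T|S)\triangleq f(S\cup T)-f(S)$, and we identify an element $i$ with the set $\{i\}$. The function is \emph{submodular} if $f(i|S)\ge f(i|T)$ whenever $S\subset T$ and $i\notin T$. It is \emph{monotone} if these marginals are non-negative, and \emph{normalized} if $f(\emptyset)=0$.

Throughout the paper, the \emph{gain} $f$ and the \emph{cost} $g$ are non-negative, monotone and submodular. The \emph{curvature} $c_g$ \citep{conforti84} is the smallest $c\in[0,1]$ such that $g(i|[n]\setminus i)\ge(1-c)g(i|\emptyset)$ for all $i$. It is zero exactly when $g$ is modular.

\paragraph{The two optimization problems}
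The difference $f-g$ has no multiplicative approximation \citep{iyer12}, so the factor is usually placed on the gain alone \citep{sviridenko17,feldman21,perrault21}.

\begin{problem}[$\alpha$-approximation of DS]\label{pb:ds}
Given a gain $f$ and a cost $g$, find $S$ such that
\[f(S)-g(S)\ge\alpha f(S^*)-g(S^*)\qquad\text{for all }S^*\subset[n].\]
\end{problem}

For the ratio $f/g$ \citep{bai16,qian17}, we consider normalized functions. We clear denominators in order to allow zero costs.

\begin{problem}[$\rho$-approximation of normalized RS]\label{pb:rs}
Given a normalized gain $f\neq0$ and a normalized cost $g$, find $S$ with $f(S)>0$ such that
\[f(S)\,g(S^*)\ge\rho\,f(S^*)\,g(S)\qquad\text{for all }S^*\subset[n].\]
\end{problem}

\paragraph{Applications}
Typical gains are the information collected by sensors and the spread of a campaign in a social network \citep{kempe03}. Submodular costs arise when expenses are shared. A sensor needs a station, and a station needs a regional link; an influencer is hired through an agency that charges a one-time fee. Costs of this kind have curvature $1$ as soon as one item has a positive shared expense and no expense of its own.

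\paragraph{Known connections between RS and DS}
The closest work is that of \citet{perrault21}, who prove two results. Their Theorem~1 states that ratios and differences have the same approximation factor, up to an additive error, when the class of costs is closed under adding constants. Their Theorem~2 states that a greedy algorithm finds $S$ with
\begin{equation}\label{eq:old}
\Psi(f(S),g(S))\ge\Psi\big((1-e^{c_g-1})f(S^*),\,g(S^*)\big)\qquad\text{for all }S^*,
\end{equation}
for every quasiconvex $\Psi$ that is non-decreasing in its first variable. They discuss optimality for modular $g$.

The first result does not apply to Problem~\ref{pb:rs}, and its conclusion fails there. With modular costs, the best singleton solves normalized RS exactly, whereas the threshold of DS is $1-1/e$. The second result gives the factor $0$ when $c_g=1$.

On the algorithmic side, it is classical that $\rho$-approximate greedy steps lead to the factor $1-e^{-\rho}$ in covering problems \citep{hochbaum98,goundan07}. For DS with modular costs, the whole trade-off between the factors on $f$ and on $g$ is known and tight \citep{feldman21,jin21,bodek22}. Recent work treats Pareto frontiers for cardinality, knapsack and diameter costs \citep{vombatkere26}, and supermodular budgets \citep{srivastava26}. The hardness results that we know, starting with \citet{nemhauser78} and \citet{feige98}, each concern a specific class of costs. They do not tell whether the passage from $\rho$ to $1-e^{-\rho}$ can be avoided for other classes.

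\paragraph{Contributions}
In Section~\ref{sec:exact}, we prove that it cannot be avoided for any class closed under scaling and direct sums. The thresholds of the two problems satisfy $\alpha^*=1-e^{-\rho^*}$, even when neither is known. The reduction from normalized RS to DS, which \emph{increases} the approximation factor, is our main new ingredient.

In Section~\ref{sec:greedy}, we strengthen \eqref{eq:old}. We replace $1-c_g$ by any factor achievable for normalized RS, and the single comparison point by a curve. We then show that no efficient algorithm gets above this curve, whatever the objective $\Psi$. We also treat more than two functions, a question raised by \citet{perrault21}.

In Section~\ref{sec:trees}, we deduce the exact thresholds for hierarchical costs of every fixed height.

\section{Approximability over a general class of costs}\label{sec:exact}

The \emph{direct sum} of costs $g_1,\dots,g_N$ on disjoint ground sets $U_1,\dots,U_N$ is the cost $S\mapsto\sum_r g_r(S\cap U_r)$. A \emph{cost class} $\cG$ is a family of normalized costs, not all zero, that is closed under direct sums and under multiplication by positive rationals. Examples are modular costs, costs of curvature at most $c$, weighted coverage costs in which each point is covered by at most $r$ elements, and the tree costs of Section~\ref{sec:trees}. The members of $\cG$ may be presented in any way that allows evaluation, scaling and direct sums in polynomial time.

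Function values are rational, and the size of an instance includes $n$ and a bound on their bit length. We consider two models.
\begin{itemize}
\item In the \emph{oracle model}, $f$ is given by a value oracle. An \emph{efficient} algorithm runs in randomized polynomial time and succeeds with probability at least $2/3$. Our results also hold if only oracle queries are counted.
\item In the \emph{explicit model}, $f$ is given by a Boolean circuit and $g$ by a finite description. An efficient algorithm runs in deterministic polynomial time and may inspect both.
\end{itemize}
In either model, let $\alpha^*(\cG)$ and $\rho^*(\cG)$ be the suprema of the constants in $(0,1]$ for which Problems~\ref{pb:ds} and~\ref{pb:rs}, respectively, have efficient algorithms for all gains and all $g\in\cG$. The supremum of the empty set is $0$.

\subsection{Exact connection between the two thresholds}

The following theorem is our main result.

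\begin{thm}\label{thm:exact}
Let $\cG$ be a cost class and let $\rho\in(0,1]$. In both models:
\begin{enumerate}
\item[(i)] an efficient $\rho$-approximation of normalized RS over $\cG$ yields an efficient $(1-e^{-\rho})$-approximation of DS over $\cG$;
\item[(ii)] an efficient $\alpha$-approximation of DS over $\cG$, for any constant $\alpha>1-e^{-\rho}$, yields an efficient $\rho$-approximation of normalized RS over $\cG$.
\end{enumerate}
Moreover, in the oracle model, and in the explicit model unless $\mathrm{P}=\mathrm{NP}$,
\begin{equation}\label{eq:exact}
\alpha^*(\cG)=1-e^{-\rho^*(\cG)}.
\end{equation}
\end{thm}

Appendix~\ref{app:exact} contains the proof. For (ii), we take many copies of the RS instance, add their costs, and combine their gains through an outer function that is hard to maximize. On a planted family of copies, the outer function is almost additive. On the sets that an algorithm can find, it behaves like $1-e^{-s}$, where $s$ is the rescaled total gain. To exceed $1-e^{-\rho t}$ at cost $t$, the DS algorithm must therefore solve the RS instance in one of the copies.

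In the oracle model, the outer function is a continuous variant of the planted instances of \citet{nemhauser78} and \citet{mirrokni08}. A circuit would reveal such a planted family, so in the explicit model we use the coverage instances of \citet{feige98}. There the DS algorithm either solves RS in a copy or answers a satisfiability question correctly. Correct answers to enough of these questions solve RS as well.

\begin{remark}
Closure under direct sums is needed. Consider a modular cost plus a single fee, paid by every non-empty set. Both thresholds are then $1-1/e$. For DS, solve the problem without the fee and compare with $\emptyset$; for RS, see Appendix~\ref{app:layer}.
\end{remark}

\section{General objectives through a block \textsc{Greedy} algorithm}\label{sec:greedy}

Let $\Psi:\R_+^2\to[-\infty,+\infty]$. It is \emph{quasiconvex} if its value at a convex combination of points never exceeds its largest value at those points. Algorithm~\ref{algo:greedy} keeps the final selection step of the $\Psi$-\textsc{Greedy} algorithm of \citet{perrault21}. Its loop adds whole blocks, supplied by an algorithm \textsc{a} for normalized RS. The inputs $f$ and $g$ need not be normalized.

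\begin{algorithm}[t]
\begin{algorithmic}
\STATE \textbf{Input}: gain $f$, cost $g$, objective $\Psi$, algorithm \textsc{a} for normalized RS.
\STATE $S_0\leftarrow\emptyset$, $k\leftarrow0$.
\WHILE{$f(S_k)<f([n])$}
\STATE $T_{k+1}\leftarrow\textsc{a}\big(f(\cdot|S_k),\,g(\cdot|\emptyset)\big)$.
\STATE $S_{k+1}\leftarrow S_k\cup T_{k+1}$, $k\leftarrow k+1$.
\ENDWHILE
\STATE \textbf{Output}: a maximizer $S$ of $\Psi(f(S),g(S))$ among $S_0,\dots,S_k,[n]$.
\end{algorithmic}
\caption{\textsc{Block} $\Psi$-\textsc{Greedy}}\label{algo:greedy}
\end{algorithm}

\begin{thm}\label{thm:greedy}
Let $g(\cdot|\emptyset)\in\cG$, and let \textsc{a} be a $\rho$-approximation of normalized RS over $\cG$, with $\rho\in(0,1]$. Let $\Psi$ be quasiconvex and non-decreasing in its first variable. Algorithm~\ref{algo:greedy} calls \textsc{a} at most $n$ times, and its output satisfies
\begin{equation}\label{eq:curve}
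\Psi(f(S),g(S))\ge\Psi\big((1-e^{-\rho t})f(S^*),\;g(\emptyset)+t\,g(S^*|\emptyset)\big)
\end{equation}
for all $S^*$ and all $t\ge0$ such that $t\,g(S^*|\emptyset)\le g([n]|\emptyset)$. If $\Psi$ is also non-increasing in its second variable, then \eqref{eq:curve} holds for all $t\ge0$.
\end{thm}

The proof, in Appendix~\ref{app:greedy}, combines the classical analysis of approximate greedy steps with the interpolation argument of \citet{perrault21}. If \textsc{a} is randomized, we repeat each call $O(\log n)$ times and keep the best ratio.

The next theorem, proved in Appendix~\ref{app:opt}, shows that \eqref{eq:curve} is optimal for each class and each objective separately.

\begin{thm}\label{thm:opt}
Let $\rho>\rho^*(\cG)$ and $\eps>0$, let $u,v>0$ be rational, and let $\Psi$ be non-decreasing in its first variable. Consider the instances with $f$ normalized and $g\in\cG$ in which some set has gain at least $u$ and cost at most $v$. In the oracle model, and in the explicit model unless $\mathrm{P}=\mathrm{NP}$, no efficient algorithm finds on all these instances a set $S$ with
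\[\Psi(f(S),g(S))>\sup_{t\ge0}\Psi\big((1+\eps)(1-e^{-\rho t})u,\;tv\big).\]
\end{thm}

To compare with \eqref{eq:old}, let \textsc{a} return the singleton of best ratio. A normalized gain satisfies $f(T)\le\sum_{i\in T}f(i)$. Hence \textsc{a} is a $\rho$-approximation whenever $g(T|\emptyset)\ge\rho\sum_{i\in T}g(i|\emptyset)$ for all $T$; bounds of this type appear in \citet{qian17}.
\begin{itemize}
\item The inequality holds with $\rho=1-c_g$. For $c_g<1$, the case $t=1$ of \eqref{eq:curve} is exactly \eqref{eq:old}.
\item For a coverage cost in which each point is covered by at most $r$ elements, it holds with $\rho=1/r$. We get the factor $1-e^{-1/r}$, although $c_g$ can be $1$.
\end{itemize}
The parameter $t$ helps even for modular costs. Take the objective $f/\sqrt g$ considered by \citet{perrault21}, with normalized functions and $0/0=0$. Theorems~\ref{thm:greedy} and~\ref{thm:opt} show that its threshold is
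\[\sqrt{\rho^*(\cG)}\cdot\max_{s>0}\frac{1-e^{-s}}{\sqrt s}\approx0.638\sqrt{\rho^*(\cG)}.\]
In particular, the factor $1-e^{c_g-1}$ improves to $0.638\sqrt{1-c_g}$.

\paragraph{More than two functions}
The factor $1-e^{-\rho}$ is preserved for vectors of gains $\mathbf f=(f_1,\dots,f_p)$ and costs $\mathbf g=(g_1,\dots,g_q)$. For modular costs, the randomized methods of \citet{chekuri10} give $1-1/e-\eps$ without quasiconvexity. The next result has no $\eps$ and allows general costs. Its proof, in Appendix~\ref{app:many}, uses weighted sums in the manner of \citet{diakonikolas08}.

\begin{thm}\label{thm:many}
Fix $p,q\ge1$ and $\rho\in(0,1]$. Let \textsc{a} be a $\rho$-approximation of normalized RS for all positive combinations of the costs $g_l(\cdot|\emptyset)$. Let $\Psi$ be quasiconvex on $\R_+^{p+q}$, non-decreasing in the first $p$ variables and non-increasing in the others. With $n^{O(p+q)}$ calls to \textsc{a}, we can find $S$ such that
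\[\Psi(\mathbf f(S),\mathbf g(S))\ge\Psi\big((1-e^{-\rho})\mathbf f(S^*),\,\mathbf g(S^*)\big)\qquad\text{for all }S^*.\]
In particular, if all costs have curvature at most $c<1$, the factor $1-e^{c-1}$ is achieved in deterministic polynomial time.
\end{thm}

\section{Hierarchical costs}\label{sec:trees}

Let $g\in\cG$, and let $\varphi$ be a minimum of finitely many affine functions with non-negative rational coefficients. Consider the cost equal to $\varphi(g(S))$ for $S\ne\emptyset$ and to $0$ at $\emptyset$. We denote by $\cG^{\rm conc}$ the class of direct sums of such costs, presented by listing the summands. We denote by $\cG^{\rm fee}$ the subclass in which every $\varphi$ has the form $y\mapsto a+y$. Thus $\cG^{\rm fee}$ adds one level of fees to $\cG$, and $\cG^{\rm conc}$ also allows volume discounts. Both are cost classes.

\begin{thm}\label{thm:layer}
For every cost class, $\rho^*(\cG^{\rm conc})=\rho^*(\cG^{\rm fee})=\alpha^*(\cG)$. Hence, in the oracle model, and in the explicit model unless $\mathrm{P}=\mathrm{NP}$,
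\[\alpha^*(\cG^{\rm conc})=\alpha^*(\cG^{\rm fee})=1-e^{-\alpha^*(\cG)}.\]
\end{thm}

The first assertion follows from the two reductions of \citet{perrault21}, with relative errors in place of additive ones. The second follows from \eqref{eq:exact}.

Let $\cT_1=\cN_1$ be the class of normalized modular costs, and set $\cT_{h+1}\triangleq\cT_h^{\rm fee}$ and $\cN_{h+1}\triangleq\cN_h^{\rm conc}$. A cost in $\cT_h$ is given by a rooted tree of height $h$, with non-negative edge lengths, whose leaves are the elements. A set pays for the edges that connect it to the root.

\begin{cor}\label{cor:trees}
Let $\alpha_0\triangleq1$ and $\alpha_h\triangleq1-e^{-\alpha_{h-1}}$. For every fixed $h\ge1$, DS over $\cN_h$ has a deterministic polynomial-time $\alpha_h$-approximation, and normalized RS has an $\alpha_{h-1}$-approximation. Even over $\cT_h$, no larger constants are achievable with polynomially many value queries, nor in the explicit model unless $\mathrm{P}=\mathrm{NP}$.
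\end{cor}

Theorem~\ref{thm:layer} and Corollary~\ref{cor:trees} are proved in Appendix~\ref{app:layer}. The first values are
\[\alpha_1\approx0.632,\qquad\alpha_2\approx0.469,\qquad\alpha_3\approx0.374,\qquad\alpha_4\approx0.312.\]
Since $1/\alpha_h-1/\alpha_{h-1}\to1/2$, we have $\alpha_h\sim2/h$.

Recursive greedy algorithms losing a factor $O(h)$ are known from Steiner problems \citep{chekuri06,calinescu05}, and \citet{halperin03} use a recursive construction to prove hardness on trees. The constant $\alpha_2$ appears as an algorithmic guarantee in adaptive seeding \citep{badanidiyuru16}. We are not aware of earlier matching lower bounds for a fixed $h\ge2$.

\paragraph{Hierarchical costs under a budget}
A constraint $g(S)\le B$ corresponds to an objective that is not quasiconvex, and for a general class it cannot be reduced to RS. To see this, add a fee of at least $g([n])$ to an arbitrary normalized cost $g$. The set $[n]$ becomes a $1/2$-approximation of normalized RS. The budgeted problem, however, is as hard as for $g$, and has no constant factor with value oracles \citep{iyer13}. For trees, the budget does not change the threshold, as we prove in Appendix~\ref{app:budget}.

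\begin{thm}\label{thm:budget}
For fixed $h\ge1$ and $\eps>0$, the problem $\max\{f(S):g(S)\le B\}$ with $g\in\cT_h$ has a deterministic polynomial-time $(\alpha_h-\eps)$-approximation. The factor $\alpha_h+\eps$ is not achievable with polynomially many value queries, nor in the explicit model unless $\mathrm{P}=\mathrm{NP}$.
\end{thm}

\section{Conclusion}

For cost classes closed under direct sums, the threshold $\rho^*$ of normalized RS determines the optimal guarantee for DS and for the other quasiconvex monotone objectives. The quantity $1-c_g$ is one lower bound on this threshold, obtained from singletons. Our reductions enlarge the ground set, so they concern constant factors, and it would be useful to have a version for factors that depend on $n$. They also rely on the gain being an arbitrary monotone submodular function. We do not know the corresponding relationship when the gains are restricted, for instance to coverage functions.

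\appendix

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Call a pair $(F,G)$ \emph{admissible} if $F$ is a normalized gain, $G\in\cG$, and some set has $F\ge1$ and $G\le1$. For constants $\rho,\eps>0$, a \emph{$(\rho,\eps)$-crossing algorithm} is an efficient algorithm that returns, on every admissible pair, a set $S$ with
\begin{equation}\label{eq:cross}
F(S)>(1+\eps)\big(1-e^{-\rho G(S)}\big).
\end{equation}
We also run it on other inputs. In that case we stop it at its polynomial time bound, and take $\emptyset$ as the output if it has produced no set.

\begin{lem}\label{lem:cross}
Suppose that a $(\rho,\eps)$-crossing algorithm exists. If $\rho\le1$, then normalized RS over $\cG$ has an efficient $\rho$-approximation. The case $\rho>1$ is impossible in the oracle model, and implies $\mathrm{P}=\mathrm{NP}$ in the explicit model.
\end{lem}

For the explicit model we need the following published result.

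\begin{fact}[\citealp{feige98,feige04}]\label{fact:feige}
For every $\delta>0$, a polynomial-time map sends each Boolean formula to an integer $k$ and subsets $C_1,\dots,C_N$ of a universe $\Omega$, each of size $|\Omega|/k$, with the following properties. If the formula is satisfiable, some $k$ of the sets cover $\Omega$. Otherwise, for every $\ell$, any $\ell$ of the sets cover at most a fraction $1-e^{-\ell/k}+\delta$ of $\Omega$.
\end{fact}

The bound is usually written as $1-(1-1/k)^\ell+\delta$, for $\ell\le c_0k$ with an arbitrary constant $c_0$. The form above follows for two reasons. First, $k$ grows with the formula, which can be padded. Second, our bound is trivial for $\ell\ge k\ln(1/\delta)$.

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Fix an integer $m\ge2$ such that $\eta\triangleq1/m$ satisfies
\begin{equation}\label{eq:eta}
\Big(\frac{1+\eta}{1-\eta}\Big)^2\le1+\frac\eps2 .
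\end{equation}

\emph{Step 1: guessing the scale.}
Let $(f,g)$ be an instance of normalized RS. If $g(i)=0<f(i)$ for some $i$, we return $i$. Otherwise every set of positive gain has positive cost. Let $S^*$ maximize the ratio among these sets. Call $T$ \emph{good} if $f(T)>0$ and $f(T)/g(T)\ge\rho f(S^*)/g(S^*)$.

The value $f(S^*)$ lies between $\max_{i\in S^*}f(i)$ and $n$ times this maximum, and the same holds for $g$. Hence, among the positive numbers $j\eta f(i)$ and $j\eta g(i)$ with $i\in[n]$ and $j\in[mn]$, there are $u$ and $v$ such that
\begin{equation}\label{eq:guess}
(1-\eta)f(S^*)\le u\le f(S^*),\qquad g(S^*)\le v\le(1+\eta)g(S^*).
\end{equation}
We try all pairs, and return the subset of $[n]$ of best ratio met in any trial. It suffices to analyze a trial in which \eqref{eq:guess} holds.

\emph{Step 2: the composed instance.}
An \emph{outer function} is a non-decreasing map $H:[0,1]^N\to[0,1]$ with $H(0)=0$ whose increments $H(z+\tau\mathbf 1_r)-H(z)$, for $\tau\ge0$, are non-increasing in every coordinate of $z$. Given $H$ and an integer $k$, take $N$ disjoint copies of $[n]$. For a subset $S=(S_1,\dots,S_N)$ of their union, define
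\[z_r\triangleq\min\Big\{1,\frac{f(S_r)}u\Big\},\quad s\triangleq\frac1k\sum_rz_r,\quad F(S)\triangleq\frac{H(z)}{1-\eta},\quad G(S)\triangleq\frac1{kv}\sum_rg(S_r).\]
Then $G\in\cG$, and $F$ is normalized and monotone.

To check that $F$ is submodular, let $A\subset B$ and let $i\notin B$ belong to copy $r$. Adding $i$ to $A$ and to $B$ increases $z_r$ by amounts $\tau_A\ge\tau_B\ge0$, because a truncated gain is monotone and submodular. Therefore
\begin{align*}
H(z(A)+\tau_A\mathbf 1_r)-H(z(A))&\ge H(z(A)+\tau_B\mathbf 1_r)-H(z(A))\\
&\ge H(z(B)+\tau_B\mathbf 1_r)-H(z(B)).
\end{align*}

We use two properties of this construction.
\begin{enumerate}
\item[(a)] If $H(\mathbf 1_R)\ge1-\eta$ for some $R\subset[N]$ of size $k$, then $(F,G)$ is admissible.
\item[(b)] If no $S_r$ is good and
\begin{equation}\label{eq:flat}
H(z)\le(1+\eta)(1-e^{-s}),
\end{equation}
then $F(S)\le(1+\eps/2)(1-e^{-\rho G(S)})$.
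\end{enumerate}
For (a), take $S^*$ in the copies indexed by $R$ and $\emptyset$ elsewhere. For (b), every $r$ satisfies $f(S_r)\le\rho\,g(S_r)f(S^*)/g(S^*)$. Summing and using \eqref{eq:guess},
\[s\le\rho\,\frac{f(S^*)}u\,\frac v{g(S^*)}\,G(S)\le\frac{1+\eta}{1-\eta}\,\rho\,G(S).\]
By concavity, $1-e^{-\theta y}\le\theta(1-e^{-y})$ for $\theta\ge1$ and $y\ge0$. Together with \eqref{eq:flat} and \eqref{eq:eta}, this proves (b).

\emph{Step 3: the oracle model.}
Let $L\triangleq2m(m+1)$, and index the copies by $[k]\times[L]$. The integer $k$ is chosen below. Write $y_+\triangleq\max\{y,0\}$, and set
\[E(y)\triangleq(1-y/m)_+^m,\qquad H_0(z)\triangleq1-E(s).\]
We claim that $H_0$ satisfies \eqref{eq:flat} everywhere. For $s\le m$, Bernoulli's inequality gives
\[e^sE(s)\ge(1-s^2/m^2)^m\ge1-s^2/m.\]
For $s>m$, the last expression is negative, so $e^sE(s)\ge1-s^2/m$ still holds. Since $1+s^2\le e^s$ for $s\ge0$, we get $e^{-s}-E(s)\le\eta s^2e^{-s}\le\eta(1-e^{-s})$. This proves the claim.

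Our algorithm runs the crossing algorithm on the pair $(F_0,G)$ built from $H_0$, and inspects the components $S_r$ of the output. To analyze it, we compare $(F_0,G)$ with admissible pairs. For $x\in[0,1]$ and $w\ge0$, let
\[\Gamma(x,w)\triangleq1-\big(1-(x-\eta)_+\big)\,E\big(w+\min\{x,\eta\}\big).\]
This function is continuous, takes values in $[0,1]$, and vanishes at the origin. For fixed $x$, it is non-decreasing and concave in $w$, because $E$ is non-increasing and convex. Moreover,
\[\frac{\partial\Gamma}{\partial x}=\begin{cases}\big(1-\frac{w+x}m\big)_+^{m-1}&\text{if }x<\eta,\\[3pt]\big(1-\frac{w+\eta}m\big)_+^{m}&\text{if }x>\eta,\end{cases}\]
which is non-negative and non-increasing in both variables. So the increments of $\Gamma$ in either variable are non-negative and non-increasing in both.

For $b\in[L]^k$, it follows that
\[H_b(z)\triangleq\Gamma(x_b,s-x_b),\qquad\text{where }x_b\triangleq\frac1k\sum_{a\in[k]}z_{(a,b_a)},\]
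is an outer function. Since $\Gamma(1,0)=1-\eta E(\eta)\ge1-\eta$, the corresponding pair $(F_b,G)$ is admissible by (a). The cost $G$ does not depend on $b$.

Fix a set $S$ and draw $b$ uniformly. We have $F_b(S)=F_0(S)$ whenever $x_b\le\eta$ or $s-x_b\ge m$. If $s\ge m+1$, the second condition always holds. Otherwise $x_b$ is an average of $k$ independent variables in $[0,1]$, with mean $s/L\le\eta/2$. Hoeffding's inequality thus gives, in both cases,
\[\Pr_b\big[F_b(S)\ne F_0(S)\big]\le e^{-k\eta^2/2}.\]

The values of $F_0$ and of all the $F_b$ are rational, with a common polynomial bound on their bit length. The crossing algorithm therefore makes at most $Q$ queries on them, where $Q$ is polynomial in $k$ and in the size of $(f,g)$. Choose $k$, logarithmic in this size, such that $(Q+1)e^{-k\eta^2/2}\le1/6$.

The queries and the output of the run on $(F_0,G)$ are independent of $b$. With probability at least $5/6$, the functions $F_b$ and $F_0$ agree on all of them. In that event, the run on $(F_b,G)$ with the same random bits is identical. The latter run succeeds with probability at least $2/3$. Hence, with probability at least $1/2$, the output on $(F_0,G)$ satisfies \eqref{eq:cross} with $F=F_0$. By (b), one of its components is then good. Two independent runs raise this probability to $3/4$.

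\emph{Step 4: the explicit model.}
Given a formula $\Phi$, apply Fact~\ref{fact:feige} with $\delta=\eta^2/2$. Use its integers $k$ and $N$ in Step~2, with
\[H_\Phi(z)\triangleq\frac1{|\Omega|}\sum_{\omega\in\Omega}\Big(1-\prod_{r:\,\omega\in C_r}(1-z_r)\Big).\]
The partial derivatives of $H_\Phi$ are non-negative and non-increasing, so it is an outer function. A circuit for the resulting gain $F_\Phi$ can be built in polynomial time. If $\Phi$ is satisfiable, then $(F_\Phi,G)$ is admissible by (a).

Suppose that $\Phi$ is unsatisfiable. With $y=\ell/k$, any $\ell$ sets cover a fraction at most
\[\min\{y,\;1-e^{-y}+\eta^2/2\}\le(1+\eta)(1-e^{-y}).\]
This inequality follows from $1-e^{-y}\ge y/(1+y)$, using the first term when $y\le\eta$ and the second otherwise. Now $H_\Phi(z)$ is the expected fraction covered when each $C_r$ is selected independently with probability $z_r$. The expected number of selected sets is $ks$. By Jensen's inequality, \eqref{eq:flat} holds for every $z$.

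We define a satisfiability test. Run the crossing algorithm on $(F_\Phi,G)$, and record the components of its output $S$. Answer ``yes'' if \eqref{eq:cross} holds, and ``no'' if $F_\Phi(S)\le(1+\eps/2)(1-e^{-\rho G(S)})$. Between these bounds either answer is allowed, so constant relative precision suffices for the comparison. A satisfiable formula always receives ``yes''. If an unsatisfiable formula receives ``yes'', then a good set has been recorded, by (b).

With a correct satisfiability oracle, an optimal set for $(f,g)$ can be found in polynomial time. Indeed, the ratios have polynomial bit length, so we can isolate the largest by binary search and then fix the elements one at a time. Run this procedure, within its time bound, with our test in place of the oracle. If all answers are correct, it finds an optimal set, which is good when $\rho\le1$. If some answer is wrong, a good set has been recorded.

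\emph{Step 5: the case $\rho>1$.}
Fix a non-zero $g\in\cG$ and let $f=g$. No set is good. In the oracle model, this contradicts Step~3. In the explicit model, the test of Step~4 never errs, so $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Part (i) is Theorem~\ref{thm:greedy} with $\Psi(x,y)=x-y$ and $t=1$.

Now let $\rho>0$, and suppose that DS has an efficient $\alpha$-approximation with $\alpha>1-e^{-\rho}$. Take a tangent to the concave function $t\mapsto1-e^{-\rho t}$ at a point close to $1$, with rational slope $\lambda>0$. Its value at $1$ is $\alpha-\eps$ for some $\eps>0$, so
\[1-e^{-\rho t}\le\alpha-\eps+\lambda(t-1)\qquad\text{for all }t\ge0.\]
Given an admissible pair, run the DS algorithm on $(F,\lambda G)$. Its output satisfies
\[F(S)\ge\alpha+\lambda(G(S)-1)\ge1-e^{-\rho G(S)}+\eps>(1+\eps)\big(1-e^{-\rho G(S)}\big).\]
We have obtained a $(\rho,\eps)$-crossing algorithm, and Lemma~\ref{lem:cross} gives (ii).

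Part (i) gives $\alpha^*\ge1-e^{-\rho^*}$. If the inequality were strict, the preceding argument would apply to some $\rho>\rho^*$. If $\rho\le1$, Lemma~\ref{lem:cross} contradicts the definition of $\rho^*$. If $\rho>1$, it forces the explicit model and $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}

\begin{proof}
Each block has a positive marginal gain, so the loop ends after $K\le n$ calls. Write
\[b\triangleq g(S^*|\emptyset),\quad c_k\triangleq g(T_k|\emptyset),\quad\Delta_k\triangleq f(S^*)-f(S_k),\quad P_k\triangleq(f(S_k),g(S_k)).\]
Submodularity gives $g(S_k|\emptyset)\le c_1+\dots+c_k$. The guarantee of \textsc{a}, applied with the competitor $S^*$, gives
\begin{equation}\label{eq:step}
(\Delta_{k-1}-\Delta_k)\,b\ge\rho\,f(S^*|S_{k-1})\,c_k\ge\rho\,\Delta_{k-1}c_k .
\end{equation}
We claim that the convex hull of $P_0,\dots,P_K$ contains a point $(x,y)$ with
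\begin{equation}\label{eq:point}
x\ge(1-e^{-\rho t})f(S^*),\qquad y\le g(\emptyset)+tb.
\end{equation}
If $b=0$, then \eqref{eq:step} forces $c_k=0$ as long as $\Delta_{k-1}>0$, and we take the first $P_k$ with $\Delta_k\le0$. If $c_1+\dots+c_K\le tb$, we take $P_K$.

In the remaining case, choose $\ell\in[K]$ and $\theta\in[0,1)$ such that $c_1+\dots+c_{\ell-1}+\theta c_\ell=tb$. Let $(x,y)\triangleq(1-\theta)P_{\ell-1}+\theta P_\ell$. The bound on $y$ holds. Put $D\triangleq f(S^*)-x$. We may assume that $D>0$, so that $\Delta_0\ge\dots\ge\Delta_{\ell-1}\ge D>0$.

Let $\xi_k\triangleq\rho c_k/b$ for $k<\ell$, let $\xi_\ell\triangleq\rho\theta c_\ell/b$, and let $\xi_k\triangleq0$ for $\ell<k\le n$. These numbers sum to $\rho t$. By \eqref{eq:step},
\[\Delta_k\le(1-\xi_k)\Delta_{k-1}\quad(k<\ell),\qquad D\le(1-\xi_\ell)\Delta_{\ell-1}.\]
All the factors $1-\xi_k$ are therefore positive. The inequality of arithmetic and geometric means gives
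\begin{equation}\label{eq:amgm}
D\le(1-\rho t/n)^nf(S^*)\le e^{-\rho t}f(S^*),
\end{equation}
which proves \eqref{eq:point}.

By quasiconvexity, $\Psi$ is at most $\Psi(f(S),g(S))$ on the convex hull of $P_0,\dots,P_K$ and $(f([n]),g([n]))$. If $\Psi$ is non-increasing in its second variable, \eqref{eq:curve} follows from \eqref{eq:point}. Otherwise we have assumed that $g(\emptyset)+tb\le g([n])$. Move $(x,y)$ towards $(f([n]),g([n]))$ until $y=g(\emptyset)+tb$. This does not decrease $x$, and monotonicity in the first variable gives \eqref{eq:curve}.
\end{proof}

We record a refinement for later use. We have $(1-\rho/n)^n\le e^{-\rho-\rho^2/(2n)}\le e^{-\rho}-\rho^2/(12n)$. Outside the case covered by \eqref{eq:amgm}, the proof gives $x\ge f(S^*)$. So for $t=1$, the factor $1-e^{-\rho}$ can be replaced by
\begin{equation}\label{eq:slack}
\bar\alpha\triangleq1-e^{-\rho}+\frac{\rho^2}{12n}.
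\end{equation}

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\begin{proof}
Suppose that such an algorithm exists. Given an admissible pair $(F,G)$, run it on $(uF,vG)$. If its output violated \eqref{eq:cross}, then $\Psi(uF(S),vG(S))$ would be at most the term $t=G(S)$ of the supremum. We thus have a $(\rho,\eps)$-crossing algorithm with $\rho>\rho^*(\cG)$, which Lemma~\ref{lem:cross} excludes.
\end{proof}

\section{Proof of Theorem~\ref{thm:many}}\label{app:many}

\begin{proof}
We build a list of sets, including $\emptyset$, and return the best one for $\Psi$. Fix $S^*\ne\emptyset$ and let $d\triangleq p+q$.

For each of the $d$ functions, guess the largest marginal at $\emptyset$ of an element of $S^*$. There are at most $n^d$ guesses. Let $U\supset S^*$ consist of the elements whose marginals at $\emptyset$ exceed none of the guessed values. Subtract from each function its value at $\emptyset$, and divide by its guessed value when that value is positive. Denote the results by $\bar f_j$ and $\bar g_l$. On subsets of $U$, each of them takes values in $[0,n]$. Each either vanishes on all these subsets or is at least $1$ at $S^*$.

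Let $M\triangleq\lceil24dn^2/\rho^2\rceil$ and $\eta\triangleq dn/M$. With $\bar\alpha$ from \eqref{eq:slack}, we have $\bar\alpha-2\eta\ge1-e^{-\rho}$. For each $\lambda\in[M+1]^d$, run Algorithm~\ref{algo:greedy} on the difference between the gain $\sum_j\lambda_j\bar f_j(\cdot\cap U)$ and the cost $\sum_l\lambda_{p+l}\bar g_l$. Intersect the output with $U$, which preserves the gain and does not increase the cost. Add the resulting set $S_\lambda$ to the list.

For $S\subset U$, define
\[w(S)\triangleq\Big(\big(\bar f_j(S)-\bar\alpha\bar f_j(S^*)\big)_{j\in[p]},\ \big(\bar g_l(S^*)-\bar g_l(S)\big)_{l\in[q]}\Big)\in[-n,n]^d.\]
The guarantee \eqref{eq:slack} reads $\langle\lambda,w(S_\lambda)\rangle\ge0$. Given a probability vector $\pi\in\R^d$, take $\lambda=\lfloor M\pi\rfloor+\mathbf 1$. Then $\|\pi-\lambda/M\|_\infty\le1/M$, and so $\langle\pi,w(S_\lambda)\rangle\ge-\eta$.

By the minimax theorem, some random member $X$ of the list satisfies $\mathbb E\,w(X)\ge-\eta$ in every coordinate. By our normalization,
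\[\mathbb E\,\bar f_j(X)\ge(\bar\alpha-\eta)\bar f_j(S^*),\qquad\mathbb E\,\bar g_l(X)\le(1+\eta)\bar g_l(S^*).\]
Replace $X$ by $\emptyset$ with probability $\eta$. The first factor remains at least $\bar\alpha-2\eta$, and the second becomes at most $1$. Hence $\mathbb E\,\mathbf f(X)\ge(1-e^{-\rho})\mathbf f(S^*)$ and $\mathbb E\,\mathbf g(X)\le\mathbf g(S^*)$. Monotonicity and quasiconvexity of $\Psi$ give the guarantee.

For the last assertion, a positive combination of costs of curvature at most $c$ has curvature at most $c$. The best singleton therefore gives $\rho=1-c$.
\end{proof}

\section{Proof of Theorem~\ref{thm:layer} and Corollary~\ref{cor:trees}}\label{app:layer}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
Since $\cG^{\rm fee}\subset\cG^{\rm conc}$, it suffices to prove the two inequalities below.

\emph{First, $\rho^*(\cG^{\rm conc})\ge\alpha^*(\cG)$.}
Take an $\alpha$-approximation of DS over $\cG$ and an integer $M>1/\alpha$. Let $(f,\hat g)$ be an instance of normalized RS with $\hat g\in\cG^{\rm conc}$. As in Appendix~\ref{app:exact}, we may assume that the optimal ratio $r^*$ is finite. The best singleton ratio $r_1$ satisfies $r_1\le r^*\le nr_1$.

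The gain is subadditive and the cost is additive across summands. So some optimal set $S^*$ lies in the ground set of a single summand $\varphi\circ g$. Let $y\mapsto a+by$ be an affine piece of $\varphi$ with $\hat g(S^*)=a+bg(S^*)$. If $b=0$, the whole ground set of this summand is optimal.

Otherwise, let $\lambda$ be the largest multiple of $r_1/M$ strictly below $\alpha r^*$. Then $\lambda\ge(\alpha-1/M)r^*>0$. On this summand, the DS algorithm applied to $(f,\lambda bg)$ returns $S$ with
\[f(S)-\lambda bg(S)\ge\alpha f(S^*)-\lambda bg(S^*)>\lambda a.\]
Thus $f(S)>\lambda\hat g(S)$. Trying all summands, all pieces and all $nM$ candidate values of $\lambda$ gives an $(\alpha-1/M)$-approximation of normalized RS.

\emph{Second, $\alpha^*(\cG)\ge\rho^*(\cG^{\rm fee})$.}
Take a $\rho$-approximation of normalized RS over $\cG^{\rm fee}$ and a positive integer $M$. Let $(f,g)$ be a DS instance with $g\in\cG$. We may assume that $f$ is normalized, since adding $f(\emptyset)\ge0$ preserves the guarantee.

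Fix $S^*\ne\emptyset$, and put $D\triangleq\rho f(S^*)-g(S^*)$ and $\mu\triangleq\max_{i\in S^*}f(i)$. We have $\mu\le f(S^*)\le n\mu$. If $D\le\mu/M$, the empty set has value at least $D-f(S^*)/M$. Otherwise, let $a>0$ be the largest multiple of $\mu/M$ not exceeding $D$. With the fee $a$ added to $g$, the RS algorithm returns $S$ with
\[\frac{f(S)}{a+g(S)}\ge\frac{\rho f(S^*)}{a+g(S^*)}\ge1.\]
Hence $f(S)-g(S)\ge a\ge D-f(S^*)/M$. There are at most $n^2M$ candidate values of $a$. The best of the resulting sets and $\emptyset$ is a $(\rho-1/M)$-approximation of DS.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trees}]
The best singleton solves normalized RS over $\cT_1$ exactly. Theorems~\ref{thm:exact} and~\ref{thm:layer} then give, by induction, $\rho^*(\cT_h)=\alpha_{h-1}$ and $\alpha^*(\cT_h)=\alpha_h$. This proves the negative assertions.

To attain these values, suppose that normalized RS over $\cN_h$ has a deterministic polynomial-time $\alpha_{h-1}$-approximation. By \eqref{eq:slack}, Algorithm~\ref{algo:greedy} solves DS over $\cN_h$ with the factor $\alpha_h+\alpha_{h-1}^2/(12n)$ on ground sets of size at most $n$. Apply the first reduction above with $M=\lceil12n/\alpha_{h-1}^2\rceil$. It gives a deterministic polynomial-time $\alpha_h$-approximation of normalized RS over $\cN_{h+1}$, which completes the induction.
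\end{proof}

\section{Proof of Theorem~\ref{thm:budget}}\label{app:budget}

\begin{proof}
For the negative assertion, let $\Psi(x,y)=x$ if $y\le1$, and $\Psi(x,y)=0$ otherwise. Apply Theorem~\ref{thm:opt} with $u=v=1$, with $\rho$ close to $\alpha_{h-1}$, and with a sufficiently small error parameter.

For the algorithm, we use partial enumeration in the spirit of \citet{khuller99}. Put $\rho\triangleq\alpha_{h-1}$, and fix a rational $\eta$ with $0<6\eta\le\min\{\eps,\rho\}$. We may assume that $f$ is normalized and that an optimal set $S^*$ has value $f^*>0$. Guess $\mu\in[\eta f^*,2\eta f^*]$ among the numbers $j\eta f(i)$, with $i,j\in[n]$.

Order $S^*$, and let $w_i$ be the marginal gain of $i\in S^*$ given its predecessors. Call a node \emph{heavy} if the elements of $S^*$ in its subtree have total weight greater than $\mu$. Each level has at most $1/\eta$ heavy nodes. Together with the root, they form a subtree with at most $h/\eta$ edges, which we guess.

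Let $B_0$ be the length of this subtree, and let $S_0$ be the set of elements that it contains. Setting its edge lengths to zero gives a cost $g'\in\cT_h$ with
\[g\le B_0+g',\qquad g'(S_0)=0,\qquad g'(S^*)\le B'\triangleq B-B_0.\]
The maximal subtrees hanging from the guessed subtree split $S^*\setminus S_0$ into pieces $P$. These satisfy $w(P)\le\mu$ and $\sum_Pg'(P)=g'(S^*)$.

Start from $S=S_0$. While $f(S)<f([n])$, apply the RS algorithm of Corollary~\ref{cor:trees} to the gain $\tilde f\triangleq\min\{\mu,f(\cdot|S)\}$ and the cost $g'$. Add the returned block $T$ to $S$ if the sum of the $g'$-costs of the added blocks stays at most $B'$, and stop otherwise. The result is feasible for every guess with $B_0\le B$, and we return the best result.

For the correct guess, let $w_i^S\le w_i$ be the marginal gain of $i\in S^*$ given $S$ and its predecessors. These weights vanish on $S_0$ and sum to $f(S^*|S)\ge f^*-f(S)$. By submodularity, $w^S(P)\le\tilde f(P)$ for every piece. Summing the RS guarantee over the pieces gives
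\begin{equation}\label{eq:budget}
\tilde f(T)\,B'\ge\rho\,\big(f^*-f(S)\big)\,g'(T).
\end{equation}

Suppose that the final set has $f(S)<\alpha_hf^*$. Then $f^*-f(S)\ge f^*/3$ throughout the run, and some block $T$ was rejected. Since $\tilde f\le2\eta f^*$, inequality \eqref{eq:budget} gives $0<g'(T)\le6\eta B'/\rho$. So $B'>0$, and the added blocks have total cost at least $(1-6\eta/\rho)B'$.

By \eqref{eq:budget} again, adding a block $T$ multiplies $f^*-f(S)$ by at most $e^{-\rho g'(T)/B'}$. Therefore
\[f(S)\ge\big(1-e^{-(\rho-6\eta)}\big)f^*\ge(\alpha_h-6\eta)f^*\ge(\alpha_h-\eps)f^*.\qedhere\]
\end{proof}

\end{document}
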